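# Sparse signal recovery by a parallel farthest-candidate method with Gaussian filters: the sharp threshold and the exact small-step error

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study a parallel method that handles $K$ filters of size $M\times N$ by keeping only the candidate farthest from the current point. No common solution is assumed. For noiseless data, filters of full row rank and vanishing penalty, the method solves basis pursuit for all measurements together. For Gaussian filters it thus recovers an $m$-sparse signal at the Donoho–Tanner threshold for the total $KM$, even if $M=1$.

For Gaussian noise of level $\sigma$, small constant steps and penalties in a specified range, we compute its long-run error from every starting point. Suppose that $1\ll M\ll m^{2/3}$, $m\ll N$ and $KM\gg m$, with polynomial margins, and that $K$ is polynomial in $N$. Then a penalty in that range attains the minimax error, with the sharp constant, if and only if $K=o(m\log^2(N/m)/\sqrt M)$. For larger $K$, the best worst-case squared error over that range stays at $\sigma^2/\sqrt M$, up to logarithms.

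## 1. INTRODUCTION

Let $\mathcal K=\{1,\dots,K\}$ and let $\|\cdot\|$ be the Euclidean norm. A signal $x\in\mathbb R^N$ with at most $m$ nonzero entries is observed through $K$ filters:
$$b_i=A_ix+\varepsilon_i,\qquad A_i\in\mathbb R^{M\times N},\quad M<N,\quad i\in\mathcal K .$$
Several papers [12, 17, 18] recover $x$ by treating in parallel the problems
$$\min_v f_i(v),\qquad f_i=h_i+\eta\|\cdot\|_1,\qquad h_i(v)=\tfrac12\|A_iv-b_i\|^2 .\tag{1.1}$$
Let $F_i=\nabla h_i$, let $T_c$ be soft thresholding at level $c$, and let $S_i=T_{\zeta_i\eta}(I-\zeta_iF_i)$. For (1.1), the method of Mouktonglang, Poochinapan and Suparatulatorn [12, Algorithm 3] takes the following form.

---
**Algorithm 1: Parallel farthest-candidate method**

**Initialization:** Choose $v_0,v_1\in\mathbb R^N$ and $\gamma_1^i>0$. For $k\ge1$ and $i\in\mathcal K$, do the following.

**Step 1.** Put $r_k=v_k+\xi_k(v_k-v_{k-1})$ and $s_k^i=T_{\gamma_k^i\eta}(r_k-\gamma_k^iF_ir_k)$.

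**Step 2.** Put $t_k^i=s_k^i-\gamma_k^i(F_is_k^i-F_ir_k)$ and $u_k^i=\alpha_k^it_k^i+(1-\alpha_k^i)S_it_k^i$.

**Step 3.** Take any $i_k$ maximizing $\|u_k^i-r_k\|$. Put $v_{k+1}=u_k^{i_k}$ and
$$\gamma_{k+1}^i=\min\Big\{\frac{\lambda_iq_k^i\|r_k-s_k^i\|}{\|F_ir_k-F_is_k^i\|},\ \gamma_k^i+p_k^i\Big\},$$
where a fraction with zero denominator is $+\infty$.

---

The convergence theorem of [12] requires a common minimizer in (1.1). For Gaussian filters and $\eta>0$, each $f_i$ almost surely has a unique minimizer, with at most $M$ nonzero entries [19]. If $x$ has $m>M$ nonzero entries, a common minimizer would therefore miss at least $m-M$ of them. Meanwhile, the experiments in [12] suggest that additional filters are helpful. This raises two questions. Can the method recover a signal that no single filter determines? How many filters can it use to reduce noise?

Related work does not answer them. Remotest control for feasibility problems is studied in [4]. For linear systems with $M=1$, Haddock and Needell [7] bound the error of the maximal residual rule in terms of the largest noise entry. Yi and Neykov [20] give order bounds for maximal residual estimators under uniform noise. Guarantees for sparse row-action methods concern hard thresholding with nonadaptive orders [9, 13] or Bregman projections [15, 21]. Exact errors are known for the ordinary LASSO [3] and for least squares with nonadaptive orders [5, 10]. We know of no exact error formula for greedy selection in sparse recovery.

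We answer the first question in Theorems 3.1 and 4.3, with the adaptive steps and inertia of [12]: the recovery threshold depends only on $KM$. Theorems 3.2 and 4.4 answer the second for Gaussian data, short filters, small constant steps and a range of penalties. In that regime the method behaves like a weighted LASSO whose weights favour the *noisiest* filters. This costs nothing up to a critical number of filters, which we identify, and beyond it the error saturates.

## 2. PRELIMINARIES

We use $c,C$ for positive constants that may change from line to line. A *Gaussian filter* has independent $\mathcal N(0,1/M)$ entries, and different filters are independent.

For a standard normal $Z$, put $\psi_0(\theta)=\mathbb P(Z>\theta)$ and $\psi_p(\theta)=\mathbb E(Z-\theta)_+^p$ for $p=1,2$. Let $J(\theta)=1+|\theta|$ for $\theta\le0$ and $J(\theta)=1/(1+\theta)$ for $\theta\ge0$. The usual tail estimates give
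$$\psi_p\asymp\psi_0J^p,\qquad|\psi_p'|\le C(1+\theta_+)\psi_p,\qquad 2\psi_0(\theta)\le e^{-\theta^2/2}\quad(\theta\ge0),\tag{2.2}$$
and $\psi_2\sim2\psi_0/\theta^2$ as $\theta\to\infty$. The ratio $\psi_2/\psi_1^2$ has derivative $2(\psi_0\psi_2-\psi_1^2)/\psi_1^3>0$. It increases from $1$ to $\infty$ and is at most $1+\psi_1^{-2}$.

**Lemma 2.1.** *Let $a_k,d_k\ge0$, $d_k-a_k\to0$ and $\mu,B>0$. If $a_{k+1}^2\le d_k^2-\mu(d_k-B)$ for large $k$, then $\limsup a_k\le2B+\mu/4$.*

*Proof.* If $d_k\ge2B$, then $0\le a_{k+1}^2\le d_k^2-\mu d_k/2$, so $a_{k+1}\le d_k-\mu/4$. Otherwise $a_{k+1}^2\le4B^2+\mu B$. Hence eventually $a_{k+1}\le\max\{a_k-\mu/8,\,2B+\mu/4\}$. □

**Lemma 2.2.** [1, Theorem II] *Let $\Delta(x)$ be the statistical dimension of the descent cone of $\|\cdot\|_1$ at $x$. Let $A$ be an $n\times N$ Gaussian matrix, $0<p<1$ and $W=\sqrt{8N\log(4/p)}$. The probability that $x$ is the unique solution of $\min\{\|v\|_1:Av=Ax\}$ is at least $1-p$ if $n\ge\Delta(x)+W$, and at most $p$ if $n\le\Delta(x)-W$.*

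The number $\Delta(x)$ depends only on $N$ and the size of the support. It describes the Donoho–Tanner threshold.

**Lemma 2.3.** [6, Theorems 4.25, 6.13, 9.11, 9.26] *Let the filters be Gaussian.*

(i) *With probability at least $1-2e^{-t^2/2}$, all singular values of $\sqrt MA_i$ are within $\sqrt M+t$ of $\sqrt N$.*

(ii) *Let $w$ be a probability vector on $\mathcal K$ and $j\ge1$ an integer. Suppose $n:=M/\max_iw_i\ge Cj\log(e+N/j)$. With probability at least $1-2e^{-cn}$, all $v$ and all $j$-sparse $z$ satisfy*
$$\|v-z\|\le C_1\Big(\sum_iw_i\|A_i(v-z)\|^2\Big)^{1/2}+C_2j^{-1/2}(\|v\|_1-\|z\|_1),$$
*with absolute constants $C_1,C_2$.*

For (ii), the cited theorems are applied to the matrix with blocks $\sqrt{w_i}A_i$. Bernstein's inequality supplies their concentration hypothesis with exponent $cn$. When $2j>N$, one uses the resulting near-isometry on all of $\mathbb R^N$.

**Lemma 2.4.** [11] *Let $Y=(\chi_M^2-M)/\sqrt{2M}$, and let $z$ be the standard normal variable that is an increasing function of $Y$. Then $|Y-z|\le C(1+Y^2)/\sqrt M$ whenever $|Y|\le c\sqrt M$.*

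## 3. MAIN RESULTS

The first theorem is deterministic and uses two assumptions.

**Assumption 1.** We have $\lambda_i\in(0,1)$, $p_k^i\ge0$, $\sum_kp_k^i<\infty$, $1\le q_k^i\to1$, $\alpha_k^i\in[0,1]$ and $\|r_k-v_k\|\to0$.

**Assumption 2.** We have $0<\zeta_i\le\|A_i\|^{-2}$. For some $\beta>0$ and $\Gamma\ge2$, all $M$ singular values of each $A_i$ lie in $[\beta/\Gamma,\beta]$, and
$$\Gamma^{-1}\le\lambda_i\le1-\Gamma^{-1},\qquad\Gamma^{-1}\le\beta^2\gamma_1^i\le\beta^2\Big(\gamma_1^i+\sum_kp_k^i\Big)\le\Gamma .$$

For filters of full row rank, such $\beta$ and $\Gamma$ always exist. The summability condition of [12] implies $\|r_k-v_k\|\to0$.

We often omit the indices $k$ and $i$, and we write $\zeta'=(1-\alpha)\zeta$. Steps 1 and 2 give subgradients $\phi,\phi'$ of $\|\cdot\|_1$ at $s$ and $St$, respectively, with
$$s=r-\gamma(Fr+\eta\phi),\qquad t=r-\gamma(Fs+\eta\phi),\qquad u=t-\zeta'(Ft+\eta\phi').\tag{3.3}$$
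Both subgradients have norm at most $\sqrt N$.

**Lemma 3.5.** *Suppose Assumptions 1–2 hold with $\beta=1$, and put $\rho_i=\|A_ir_k-b_i\|$. The following hold for large $k$, with constants depending only on $\Gamma$.*

(i) *The points $s^i,t^i,S_it^i,u^i$ are within $C(\rho_i+\eta\sqrt N)$ of $r$.*

(ii) *For every $i$ and every $z\in\mathbb R^N$,*
$$\|u-z\|^2\le\|r-z\|^2-c\rho_i^2+Ch_i(z)-2\eta\big[\gamma(\|s\|_1-\|z\|_1)+\zeta'(\|St\|_1-\|z\|_1)\big].$$

(iii) $\max_j\rho_j\le C(\rho_{i_k}+\eta\sqrt N)$.

*Proof.* By induction, $\gamma_k^i\in[\Gamma^{-1},\Gamma]$. This sequence converges, because its upward increments are summable. Thus for large $k$,
$$\|t-s\|\le\lambda_iq_k^i\frac{\gamma_k^i}{\gamma_{k+1}^i}\|r-s\|\le\Big(1-\frac1{2\Gamma}\Big)\|r-s\|.\tag{3.4}$$
Now (i) follows from (3.3) and $\|Fr\|\le\rho_i$.

For (ii) we adapt [12, Lemma 3.5]. Since $(r-t)/\gamma\in\partial f_i(s)$,
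$$\begin{aligned}\|t-z\|^2&=\|r-z\|^2-\|r-s\|^2+\|t-s\|^2-2\langle r-t,s-z\rangle\\&\le\|r-z\|^2-c\|r-s\|^2-2\gamma(f_i(s)-f_i(z)).\end{aligned}$$
The proximal gradient inequality gives $\|St-z\|^2\le\|t-z\|^2-2\zeta(f_i(St)-f_i(z))$. Combine the two by convexity of $\|\cdot-z\|^2$, and use $h_i(St)\ge0$ and $\rho_i^2\le2\|r-s\|^2+4h_i(s)$.

For (iii), let $z$ be the projection of $r$ onto $\{A_jz=b_j\}$, so that $\|r-z\|\le\Gamma\rho_j$. By (i) and (ii),
$$2\Gamma\rho_j\|u^j-r\|\ge\|r-z\|^2-\|u^j-z\|^2\ge c\rho_j^2-C\eta\sqrt N(\rho_j+\eta\sqrt N).$$
Hence $\rho_j\le C(\|u^j-r\|+\eta\sqrt N)$. The choice of $i_k$ and (i) finish the proof. □

Sharpness inequalities such as (3.5) are a familiar tool for methods that use all the data at each step [14].

**Theorem 3.1.** *Suppose Assumptions 1–2 hold and $\eta>0$. Let $\Omega$ be a nonempty closed convex set on which $\|z\|_1=\ell$ and $\max_i\|A_iz-b_i\|\le\bar\varepsilon$. Suppose that, for some $\kappa\ge1/\beta$, some $\omega>0$ and all $v$,*
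$$\operatorname{dist}(v,\Omega)\le\kappa\big(\max_i\|A_iv-b_i\|+\bar\varepsilon\big)+\omega^{-1}(\|v\|_1-\ell).\tag{3.5}$$
*Then, with $C$ depending only on $\Gamma$,*
$$\limsup_{k\to\infty}\operatorname{dist}(v_k,\Omega)\le CB,\qquad B=\frac{\bar\varepsilon^2}{\eta\omega}+\eta\omega\kappa^2+\frac{\kappa\eta\sqrt N}{\beta}.$$

*Proof.* Divide $A_i,b_i$ by $\beta$ and $\eta$ by $\beta^2$, and multiply all steps by $\beta^2$. This changes neither the iterates nor $B$, so we may assume $\beta=1$.

Let $d=\operatorname{dist}(r_k,\Omega)$, $i=i_k$ and $\rho=\rho_i$. By (3.5) and Lemma 3.5(i), (iii), both $v=s$ and $v=St$ satisfy
$$\|v\|_1-\ell\ge\omega\big[d-C\kappa(\rho+\eta\sqrt N+\bar\varepsilon)\big].$$
Insert this in Lemma 3.5(ii), with $z$ the projection of $r_k$ onto $\Omega$. Young's inequality absorbs the terms linear in $\rho$ and $\bar\varepsilon$, leaving
$$\operatorname{dist}(v_{k+1},\Omega)^2\le d^2-c\eta\omega(d-CB).\tag{3.6}$$
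Since $\eta\omega\le B$, Lemma 2.1 gives the result. □

We turn to the exact error under random noise.

**Assumption 3.** The filters are Gaussian. Independently of them, the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2I/M)$ vectors, with $\sigma>0$. The signal $x$ is deterministic and $m$-sparse.

For $\eta\ge0$ and $\tau>0$, let
$$D=\sum_{l=1}^N\mathbb P(|x_l+\tau Z|>\eta),\qquad R=\sum_{l=1}^N\mathbb E\big(T_\eta(x_l+\tau Z)-x_l\big)^2,\qquad V=m\eta^2+\tau^2D .$$
Thus $R$ is the risk of soft thresholding at noise level $\tau$, and $D$ is the expected number of entries it keeps. The quantity $V$ sets the scale of the error terms. We fix $\tau$, together with a level $\theta\in\mathbb R$, by
$$\tau^2=\frac{\sigma^2}{KM}\,\frac{\psi_2(\theta)}{\psi_1(\theta)^2},\qquad\psi_1(\theta)=\frac{\sqrt2\,D}{K\sqrt M}.\tag{3.7}$$

This system has exactly one solution. The first equation makes $\tau$ increasing in $\theta$ and turns the second into
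$$\sigma\sqrt{K\psi_2(\theta)/2}=\tau D .\tag{3.8}$$
The left side decreases from $\infty$ to $0$. The right side is positive and equals $\sum_l\mathbb E[Z\,T_\eta(x_l+\tau Z)]$, which is nondecreasing in $\tau$.

**Assumption 4.** We have $\gamma_1^i=\gamma$, $p_k^i=0$, $\lambda_i\ge1/2$, $\zeta_i=\zeta\in(0,\gamma]$ and $\alpha_k^i=\alpha$. For a fixed $a>0$, as $N\to\infty$,
$$M\ge N^a,\qquad K\le N^{1/a},\qquad D\ge\frac m2,\qquad N^a\max\Big\{\frac Mm,\frac{\gamma N}M\Big\}\le\frac V{\sigma^2}\le N^{-a}.$$

Section 4 verifies these conditions in explicit ranges. Let $z_i$ be the standard normal variable that is an increasing function of $\|\varepsilon_i\|$, and define
$$w_i=\frac{(z_i-\theta)_+}{\sum_j(z_j-\theta)_+},\qquad\hat n=\sum_iw_iA_i^{\mathsf T}\varepsilon_i,\qquad\hat v=T_\eta(x+\hat n),\qquad\hat e=\hat v-x .$$
We will show that the iterates are attracted to a small neighbourhood of $\hat v$.

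*With high probability* means with probability $1-O(N^{-p})$ for every $p$. Put $L=\log N$. The symbol $\delta$ denotes $N^{-c}$, where $c=c(a)>0$ may decrease from line to line, so that $\delta$ absorbs powers of $L$. In the next two lemmas and in the proof of Theorem 3.2 we scale so that $\sigma=1$.

We first record some consequences of Assumption 4. Since $V\ge m/(2KM)$, we have $K\ge m/M\ge N^{2a}$. Also $K\psi_1(\theta)\ge m/\sqrt{2M}$. So (2.2) and (3.7) give
$$\theta\le C\sqrt L,\qquad K\psi_0(\theta)\ge cN^{2a},\qquad V\ge\tau^2D=\frac{\psi_2(\theta)}{\psi_1(\theta)\sqrt{2M}}\ge\frac c{\sqrt{ML}}.\tag{3.9}$$
Together with $\eta^2+\tau^2\le2V/m$, this yields
$$M^{-1}+\sqrt{V/M}+\eta\sqrt M+M/N+N^{-1/2}+\gamma N/M\le\delta V.\tag{3.10}$$

**Lemma 3.6.** *Under Assumptions 3–4, with high probability, $\|\hat e\|^2=R+O(\delta V)\le CV$, and for every $i$,*
$$\|A_i\hat e\|\le C\sqrt V,\qquad h_i(\hat v)=\frac{1+R}2+\frac{\min\{z_i,\theta\}}{\sqrt{2M}}+O(\delta V).\tag{3.11}$$

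*Proof.* We use Bernstein's inequality in the following form. If independent variables are bounded in modulus by $B$, and their absolute means sum to at most $U$, then with high probability their sum is within $CL(\sqrt{BU}+LB)$ of its mean. Gaussian variables are first truncated at $L$ standard deviations, which has a superpolynomially small effect.

By Lemma 2.4,
$$\|\varepsilon_i\|^2=1+\sqrt{2/M}\,z_i+O(L^2/M).$$
We have $(z_i-\theta)_+\le CL^2J(\theta)$. Hence (2.2), (3.9) and Bernstein's inequality give $\sum_i(z_i-\theta)_+^p=(1+O(\delta))K\psi_p(\theta)$ for $p=1,2$. With $\hat\tau^2=M^{-1}\sum_iw_i^2\|\varepsilon_i\|^2$, it follows that
$$\hat\tau=(1+O(\delta))\tau,\qquad\frac{w_i}{M\hat\tau^2}=(1+O(\delta))(z_i-\theta)_+\frac{\psi_1(\theta)}{\psi_2(\theta)}\le CL^2.\tag{3.12}$$

From now on we condition on the noise. Then $\hat n\sim\mathcal N(0,\hat\tau^2I)$. Fix a set $\Sigma$ of $m$ indices containing the support of $x$. The means of $\|\hat e\|^2$ and $\langle\hat n,\hat e\rangle$ are $R$ and $\tau^2D$ evaluated at $\hat\tau$; the second follows from Gaussian integration by parts.

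Replacing $\hat\tau$ by $\tau$ changes these means by $O(\delta V)$. Indeed, each term in $\Sigma$ changes by $O(\delta(\eta^2+\tau^2))$. The other terms change by a factor $1+O(\delta)$ if $\eta\le3\tau\sqrt L$, by (2.2), and otherwise their sum is at most $\tau^2/N$.

Since $|\hat e_l|\le\eta+|\hat n_l|$, the summands of both sums are bounded by $CL^2V/m$. Their absolute means sum to at most $CV$, as one sees by treating $\Sigma$ and its complement separately. Therefore
$$\|\hat e\|^2=R+O(\delta V)\le CV,\qquad\langle\hat n,\hat e\rangle=\tau^2D+O(\delta V).$$

Next we use Gaussian conditioning, as in [2]. Let $A$ be the stacked matrix, let $y=(w_i\varepsilon_i)_{i\in\mathcal K}$, and let $P$ be the projection onto $y^\perp$. Then $\hat n=A^{\mathsf T}y$, $\|y\|^2=M\hat\tau^2$, and $PA$ is independent of $\hat n$. So
$$A_i\hat e=c_i\varepsilon_i+g_i,\qquad c_i=\frac{w_i\langle\hat n,\hat e\rangle}{M\hat\tau^2},\qquad g=PA\hat e,$$
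and, given $\hat n$, the vector $g$ has law $\mathcal N(0,\|\hat e\|^2P/M)$. As $P$ has corank one, with high probability
$$\|g_i\|^2=(1+O(\delta))\|\hat e\|^2,\qquad|\langle g_i,\varepsilon_i\rangle|\le CL\|\hat e\|/\sqrt M .$$
By (3.9) and (3.12), $|c_i|\le CL^2V$ and $c_i=(z_i-\theta)_+/\sqrt{2M}+O(\delta V)$. This bounds $\|A_i\hat e\|$. Using (3.10), we also get
$$2h_i(\hat v)=\|(1-c_i)\varepsilon_i-g_i\|^2=\|\varepsilon_i\|^2-2c_i+R+O(\delta V),$$
which is (3.11). □

Thus all filters of positive weight nearly tie for the largest residual at $\hat v$. The next lemma shows that their weighted objective grows away from $\hat v$.

**Lemma 3.7.** *Under Assumptions 3–4, with high probability there is a seminorm $Y$ such that every $d\in\mathbb R^N$ satisfies*
$$\|d\|\le CX+CL^3Y(d),\tag{3.13}$$
$$\sum_iw_i\big(f_i(\hat v+d)-f_i(\hat v)\big)\ge\tfrac12X^2+\tfrac12Y(d)-\delta\sqrt V\|d\|,\tag{3.14}$$
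*where $X^2=\sum_iw_i\|A_id\|^2$.*

*Proof.* Let $\Sigma'=\Sigma\cup\{l:|\hat n_l|>\eta-\tau/L\}$ and $Y(d)=(\tau/L)\sum_{l\notin\Sigma'}|d_l|$. By (2.2), an index outside $\Sigma$ belongs to $\Sigma'$ with probability at most $C\psi_0(\eta/\tau)+N^{-2}$. Hence $|\Sigma'|\le CD$ with high probability, and
$$\tau\|d\|_1\le C\sqrt V\|d\|+LY(d).\tag{3.15}$$
By (3.12), Lemma 2.3(ii) applies with $z=0$ and $j=\lfloor\tau^{-2}L^{-4}\rfloor$. It gives $\|d\|\le CX+CL^2\tau\|d\|_1$. Since $L^2\sqrt V\to0$, (3.13) follows.

Put $H=\sum_iw_iA_i^{\mathsf T}A_i$. We claim that
$$|\langle H\hat e-\hat e,d\rangle|\le\delta\sqrt V\|d\|+\delta Y(d).\tag{3.16}$$
We may assume $\hat e\ne0$. Let $Q$ be the projection onto $\hat e^\perp$ and put $\bar y=(w_iA_i\hat e)_{i\in\mathcal K}$. Then $\|\bar y\|\le C\sqrt V\|y\|$, and
$$H\hat e=A^{\mathsf T}\bar y=\frac{\langle y,\bar y\rangle}{\|y\|^2}\hat n+\frac{\langle g,\bar y\rangle}{\|\hat e\|^2}\hat e+QA^{\mathsf T}P\bar y .$$
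Given $\hat n$ and $g$, the vector $\bar y$ is fixed, and $PAQ$ has the law of $P\tilde AQ$ for an independent copy $\tilde A$. So the last term has centred Gaussian entries of variance at most $\|\bar y\|^2/M\le CV\tau^2$. All entries of the first and last terms are therefore at most $CL\tau\sqrt V\le\delta\tau$ in modulus. Moreover,
$$\langle g,\bar y\rangle=\sum_iw_i\big(\|g_i\|^2+c_i\langle g_i,\varepsilon_i\rangle\big)=\|\hat e\|^2+O(\delta\sqrt V\|\hat e\|),$$
so the middle term is within $\delta\sqrt V$ of $\hat e$. Now (3.15) gives (3.16).

The left side of (3.14) equals
$$\tfrac12X^2+\langle H\hat e-\hat e,d\rangle+\big[\eta\|\hat v+d\|_1-\eta\|\hat v\|_1-\langle\hat n-\hat e,d\rangle\big].$$
The vector $\hat n-\hat e$ is a subgradient of $\eta\|\cdot\|_1$ at $\hat v$, so every coordinate contributes a nonnegative amount to the bracket. For $l\notin\Sigma'$ we have $\hat v_l=\hat e_l=0$, and the contribution is at least $\tau|d_l|/L$. Hence the bracket is at least $Y(d)$, and (3.16) gives (3.14). □

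**Theorem 3.2.** *Under Assumptions 1, 3 and 4, there is $c=c(a)>0$ for which the following holds with high probability. For all starting points and all ways of breaking ties,*
$$\limsup_{k\to\infty}\|v_k-\hat v\|^2\le N^{-c}V,\qquad\limsup_{k\to\infty}\big|\|v_k-x\|^2-R\big|\le N^{-c}V,$$
*and*
$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n(\theta-z_{i_k})_+\le N^{-c}\sqrt M\,V/\sigma^2.\tag{3.17}$$

*Proof.* By Lemma 2.3(i) and the independence of $A_i$ and $\varepsilon_i$, with high probability, for all $i$,
$$\Big\|\frac MNA_iA_i^{\mathsf T}-I\Big\|\le C\sqrt{\frac MN},\qquad\frac MN\|A_i^{\mathsf T}\varepsilon_i\|^2=\|\varepsilon_i\|^2+O\Big(\frac L{\sqrt N}\Big).$$
We work on this event and on those of Lemmas 3.6 and 3.7. The rest of the proof is deterministic. Since $\gamma\|A_i\|^2\le1/2$, Step 3 keeps $\gamma_k^i=\gamma$.

Put $d=r_k-\hat v$, $X_j=\|A_jd\|$ and $\gamma'=\gamma+\zeta'\in[\gamma,2\gamma]$. The residual $A_jr-b_j$ is within $C\sqrt V+X_j$ of $-\varepsilon_j$. Expanding around $-\varepsilon_j$ and using $\sqrt{M/N}\le\delta\sqrt V$, we obtain
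$$\Big|\frac MN\|F_jr\|^2-2h_j(r)\Big|\le\delta(V+X_j^2),\qquad h_j(r)\le C(1+X_j^2).\tag{3.18}$$

*The selected filter nearly has the largest residual.* Let $G_j=\|F_jr\|+\eta\sqrt N$. By (3.3), the points $s^j,t^j,S_jt^j,u^j$ are within $C\gamma G_j$ of $r$. Hence
$$\big|\|u^j-r\|-\gamma'\|F_jr\|\big|\le C\gamma\Big(\frac{\gamma N}M\|F_jr\|+\eta\sqrt N\Big).$$
For $i=i_k$ and every $j$, it follows that $\|F_ir\|\ge(1-C\gamma N/M)\|F_jr\|-C\eta\sqrt N$. Consequently,
$$\frac MN\|F_ir\|^2\ge\frac MN\|F_jr\|^2-C\Big(\frac{\gamma N}M+\eta\sqrt M\Big)\Big(1+\frac MN\|F_jr\|^2\Big).$$
By (3.10) and (3.18), $h_i(r)\ge h_j(r)-\delta(V+X_i^2+X_j^2)$. Average over $j$ with the weights $w_j$, and use (3.11), recalling that $w_j>0$ only if $z_j>\theta$. This gives
$$f_i(r)-f_i(\hat v)\ge\sum_jw_j\big(f_j(r)-f_j(\hat v)\big)+\frac{(\theta-z_i)_+}{\sqrt{2M}}-\delta(V+X_i^2+X^2).\tag{3.19}$$

*One step.* Since $h_i$ is quadratic, $\langle F_ir,d\rangle=h_i(r)-h_i(\hat v)+X_i^2/2$. So for $v\in\{s,t\}$,
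$$\langle F_iv,d\rangle\ge h_i(r)-h_i(\hat v)+\tfrac14X_i^2-\|A_i(v-r)\|^2,$$
and $\|A_i(v-r)\|^2\le C\gamma G_i^2$. The subgradient inequality shows that both $\eta\langle\phi,d\rangle$ and $\eta\langle\phi',d\rangle$ are at least $\eta(\|r\|_1-\|\hat v\|_1)-C\gamma G_i^2$. Also $\|u-r\|^2\le C\gamma^2G_i^2$, while $\gamma G_i^2\le\delta V(1+X_i^2)$ by (3.10) and (3.18). Expanding $\|u-\hat v\|^2$ with (3.3), we find
$$\|v_{k+1}-\hat v\|^2\le\|d\|^2-2\gamma'\big[f_i(r)-f_i(\hat v)+\tfrac18X_i^2-\delta V\big].$$
By (3.19) and (3.14), the bracket is at least
$$\frac{(\theta-z_i)_+}{\sqrt{2M}}+\tfrac14X^2+\tfrac12Y(d)-\delta\sqrt V\|d\|-\delta V .$$

*Conclusion.* Fix this $\delta$ and put $\mu=\sqrt{\delta V}$. Since $L^3\mu\to0$, (3.13) gives $\mu\|d\|\le X^2/4+Y(d)/2+C\mu^2$. Therefore
$$\|v_{k+1}-\hat v\|^2\le\|d\|^2-\gamma'\mu(\|d\|-C\mu)-2\gamma'\frac{(\theta-z_{i_k})_+}{\sqrt{2M}}.\tag{3.20}$$
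Lemma 2.1 yields $\limsup\|v_k-\hat v\|\le C\mu$, which is the first assertion. The second follows from Lemma 3.6. Finally, $\|r_k-\hat v\|^2-\|v_k-\hat v\|^2\to0$, so averaging (3.20) over $k$ gives (3.17). □

Theorem 3.2 does not cover the experiments of [12], where $M=N/2$ and the steps are large. Theorem 3.1 does cover those parameters. We make no claim about the exact error for larger steps.

## 4. APPLICATION TO SIGNAL RECOVERY PROBLEM

We first determine which signals the method can recover.

**Theorem 4.3.** *Suppose Assumptions 1–2 hold and $\eta>0$.*

(i) *Let $b_i=A_ix$, and let $\Omega$ be the solution set of $\min\{\|v\|_1:A_iv=b_i,\ i\in\mathcal K\}$. Then $\limsup_k\operatorname{dist}(v_k,\Omega)\le C'\eta$, with $C'$ independent of $\eta$ and of the starting points.*

(ii) *In (i), let the filters be Gaussian and $x\ne0$ be fixed. Take $p,W$ as in Lemma 2.2. With probability at least $1-p$,*
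$$\begin{aligned}\lim_{\eta\downarrow0}\limsup_k\|v_k-x\|&=0&&\text{if }KM\ge\Delta(x)+W,\\ \liminf_{\eta\downarrow0}\liminf_k\|v_k-x\|&>0&&\text{if }KM\le\Delta(x)-W.\end{aligned}$$

(iii) *Let the filters be Gaussian, $M\le N/2$, $KM\ge Cm\log(eN/m)$, $\beta=2\sqrt{N/M}$ and $\Gamma\ge8$. With probability at least $1-2e^{-cKM}-2Ke^{-cN}$, the singular value condition of Assumption 2 holds, and for all $m$-sparse $x$ and all noise with $\max_i\|\varepsilon_i\|\le\bar\varepsilon$,*
$$\limsup_k\|v_k-x\|\le C(\Gamma)\Big(\frac{\bar\varepsilon^2}{\eta\sqrt m}+\eta\sqrt{m+M}\Big).$$

For $M\le m$ and $\eta=\bar\varepsilon/\sqrt m$, the last bound is $C(\Gamma)\bar\varepsilon$, however the measurements are divided among the filters.

*Proof.* (i) Let $\ell$ be the minimum and $\rho(v)=\max_i\|A_iv-b_i\|$. Hoffman's bound [8] says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Thus $\operatorname{dist}(v,\Omega)\le C'(\rho(v)+(\|v\|_1-\ell)_+)$. Projecting $v$ onto the affine constraint set shows that $(\ell-\|v\|_1)_+\le C'\rho(v)$. Together these give (3.5) with $\bar\varepsilon=0$, and Theorem 3.1 applies.

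(ii) By (i) and Lemma 2.2, it suffices to show that almost surely either $\Omega=\{x\}$ or $x\notin\Omega$. The descent cone at $x$ is polyhedral. Almost surely, the span $E$ of each of its faces satisfies $E\cap\ker A=\{0\}$ or $E+\ker A=\mathbb R^N$.

Suppose $\Omega\ne\{x\}$. Then some nonzero $d\in\ker A$ lies in the relative interior of a face. Write an interior point of the cone as $d'+e$, with $d'\in\ker A$ and $e$ in the span of that face. For small $t>0$, the vector $d+td'=(d-te)+t(d'+e)$ is interior. It is therefore a feasible direction of strict descent, and $x\notin\Omega$.

(iii) Lemma 2.3(i) places all singular values in $[\beta/8,\beta]$. Lemma 2.3(ii) with $w_i=1/K$ gives (3.5) for $\Omega=\{x\}$, $\kappa=C$ and $\omega=\sqrt m/C_2$. Apply Theorem 3.1. □

We next determine how many filters are useful against noise. Put
$$\Lambda=\log\frac Nm,\qquad R_0=\frac{2\sigma^2m\Lambda}{KM},\qquad\chi_N=\frac{K\sqrt M}{2\sqrt2\,m\Lambda^2},\qquad\Theta(\chi)=\inf_{\theta\in\mathbb R}\frac{\psi_2(\theta)}{\psi_1(\theta)^2}\big(1+\chi\psi_1(\theta)\big).$$
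When $m/N\to0$ and $m\log N=o(KM)$, the number $R_0$ is the asymptotic minimax squared error over $m$-sparse signals, among all estimators that use all $KM$ measurements [16].

The function $\Theta$ is continuous and nondecreasing, with $\Theta(0)=1$ and $\Theta(\chi)\to\infty$ as $\chi\to\infty$. For $\chi>0$ the infimum is attained, so $\Theta(\chi)>1$.

**Theorem 4.4.** *Suppose Assumptions 1 and 3 hold. Choose the parameters as in the first sentence of Assumption 4, with $\gamma\le1/N$. For a fixed $a>0$, suppose that*
$$M\ge N^{3a},\qquad N^{3a}M^{3/2}\le m\le N^{1-a},\qquad N^{3a}m/M\le K\le N^{1/a}.$$
*Call $\eta$ admissible for $x$ if $V\le N^{-a}\sigma^2$.*

(i) *If $\chi_N\to\chi\in[0,\infty)$, there is a penalty $\eta$, independent of $x$ and admissible for every $m$-sparse $x$, such that for each such $x$, with high probability,*
$$\limsup_k\|v_k-x\|^2\le(\Theta(\chi)+o(1))R_0 .$$
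*If $\chi_N\to\infty$, the same holds with the bound $\sigma^2/(\Lambda\sqrt M)$.*

(ii) *Let $x$ have $m$ nonzero entries, each of modulus at least $\sigma/\sqrt m$. For each admissible $\eta$, with high probability,*
$$\liminf_k\|v_k-x\|^2\ge\max\Big\{(1-o(1))\Theta(\chi_N)R_0,\ \frac{c\,\sigma^2}{\Lambda\sqrt{M\log N}}\Big\}.$$

*In particular, an admissible penalty makes the method asymptotically minimax if and only if $K=o(m\Lambda^2/\sqrt M)$.*

*Proof.* Put $\nu=\eta/\tau$ and
$$\bar D=m+2(N-m)\psi_0(\nu),\qquad\bar R=\tau^2\big[m(1+\nu^2)+2(N-m)\psi_2(\nu)\big].$$
The risk of soft thresholding in one coordinate is at most $\tau^2+\eta^2$. So every $m$-sparse $x$ has $\bar D-m\le D\le\bar D$ and $R\le\bar R$. We claim that, uniformly in $\nu$,
$$\bar R\ge(1-o(1))\,\tau^2(2m\Lambda+\bar D/\Lambda),\tag{4.21}$$
with asymptotic equality if $\nu^2\sim2\Lambda$. To see this, pass to a subsequence on which $\nu^2/(2\Lambda)$ has a limit in $[0,\infty]$.

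- If the limit is $1$, use $\psi_2(\nu)\sim2\psi_0(\nu)/\nu^2$.
- If it exceeds $1$, then $\bar D\le2m$, and the term $m\nu^2$ suffices.
- If it is less than $1$, then $\bar D/(m\Lambda^2)\to\infty$ and $\psi_2(\nu)\ge(1-o(1))\psi_0(\nu)/\Lambda$.

Equations (3.7) also give
$$\tau^2\Big(2m\Lambda+\frac D\Lambda\Big)=R_0\frac{\psi_2(\theta)}{\psi_1(\theta)^2}\big(1+\chi_N\psi_1(\theta)\big),\qquad\tau^2D=\frac{\sigma^2\psi_2(\theta)}{\psi_1(\theta)\sqrt{2M}}.\tag{4.22}$$
If $D\ge m/2$, then $\tau^2D\ge c\sigma^2/\sqrt{ML}$, as in (3.9). Hence Assumption 4 holds whenever $\eta$ is admissible and $D\ge m/2$.

(ii) Admissibility gives $\eta\le N^{-a/2}\sigma/\sqrt m$. So $D\ge m/2$, and then $\tau\le2N^{-a/2}\sigma/\sqrt m$. Both $\eta$ and $\tau$ are negligible compared with the nonzero entries of $x$. Thus $D\sim\bar D$ and $R\sim\bar R$. By (4.21) and $\bar R\ge m\eta^2$, we have $V\le CLR$. Theorem 3.2 therefore shows that the long-run squared error is $(1+o(1))R$. Both lower bounds follow from (4.21) and (4.22).

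(i) Choose a target $D^\circ\in[m\Lambda,m\Lambda^3]$. Define $\theta^\circ,\tau^\circ$ by (3.7) with $D=D^\circ$, and choose $\eta$ so that $\bar D=D^\circ$ at $\tau^\circ$. This choice does not depend on $x$.

For any $m$-sparse $x$, the inequality $D\le\bar D$ and (3.8) give $\theta\ge\theta^\circ$ and $\tau\ge\tau^\circ$. Hence $D^\circ-m\le D\le D^\circ$. It follows that $D\sim\bar D\sim D^\circ$ and $\nu^2\sim2\Lambda$. By (2.2) and (4.22),
$$V\le C\tau^2D\le C\sigma^2\big(M^{-1/2}+D/(KM)\big),$$
so $\eta$ is admissible. By Theorem 3.2, the long-run squared error is at most $(1+o(1))\tau^2(2m\Lambda+D/\Lambda)$. It remains to choose $D^\circ$ and apply (4.22).

- If $0<\chi<\infty$, let $\theta^*$ attain $\Theta(\chi)$ and take $D^\circ=2m\Lambda^2\chi_N\psi_1(\theta^*)$. Then $\theta\to\theta^*$.
- If $\chi=0$, take $D^\circ=m\Lambda^2\max\{\sqrt{\chi_N},1/\Lambda\}$. Then $\theta\to-\infty$ and $\chi_N\psi_1(\theta)\to0$.
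- If $\chi_N\to\infty$, take $D^\circ=m\Lambda^2$. Then $\theta\to\infty$, and the bound is $(3+o(1))\tau^2D/\Lambda=o(\sigma^2/(\Lambda\sqrt M))$. □

**Remark 4.1.** In Theorem 4.4, every $\eta$ between $\sigma\sqrt{2\Lambda/(KM)}$ and $N^{-a}\sigma/\sqrt m$ is admissible. If $KM\ge N^{1+2a}$, so is every smaller $\eta\ge0$. Indeed, if $\theta\ge-L$, then $\tau^2D\le CL\sigma^2/\sqrt M$. Otherwise $\tau^2\le(1+L^{-2})\sigma^2/(KM)$, and we use $D\le4m$ in the first range and $D\le N$ in the second. We prove no lower bound for inadmissible penalties.

## 5. NUMERICAL EXAMPLE

Take $\eta=0$ in Theorem 3.2, so that $D=N$ and $R=V=N\tau^2$. Least squares on all the data has error asymptotic to $R_{\rm LS}=\sigma^2N/(KM)$. Table 1 evaluates (3.7); it is not a simulation.

| $\theta$ | $K\sqrt M/N$ | Share $\psi_0(\theta)$ of filters with positive weight | $R/R_{\rm LS}$ | $R\sqrt M/\sigma^2$ |
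|---|---|---|---|---|
| $-2$ | 0.70 | 0.977 | 1.24 | 1.76 |
| $0$ | 3.54 | 0.500 | $\pi$ | 0.89 |
| $1$ | 17.0 | 0.159 | 10.9 | 0.64 |
| $2$ | 167 | 0.023 | 80.0 | 0.48 |
| $3$ | 3700 | 0.0013 | 1390 | 0.38 |

TABLE 1. The asymptotic error as the number of filters grows.

At $K=2\sqrt\pi\,N/\sqrt M$, the quieter half of the filters has weight zero, and the squared error is $\pi$ times that of least squares. By (3.17), filters whose $z_i$ lies a fixed amount below $\theta$ are selected with vanishing frequency. Multiplying $K$ by a further factor of about $1000$ reduces the squared error by a factor of less than $2.4$.
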